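# One Ascent Step Is Enough: Adversarial Noise Makes Label Complexity Logarithmic in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are often fine-tuned with a penalty on how far their prediction moves under a small adversarial perturbation of the input. Experiments suggest that this improves generalization, that one step of projected gradient ascent works as well as many, and that Gaussian noise is a poor substitute. A one-step attack certifies no robustness, so the theory of robust predictors does not explain these findings.

We prove a statistical form of all three, for arbitrary smooth models and every log-Sobolev input distribution on $\mathbb R^d$. The models that are stable on average under one clipped ascent step have metric entropy $O(\log d)$ above an explicit accuracy threshold. With unlabeled data, they can be learned from $O(\log d)$ labels regardless of their size. No number of further steps improves the logarithmic rate or lowers the threshold by more than a constant factor. Random noise leaves the label complexity at $\Omega(d)$. Without unlabeled data, no fixed polynomial in $d$ suffices.

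## 1. Introduction

Large batches make the adaptation of pre-trained models fast, but they often cost test accuracy. Zhang, Naresh and He (2022) recover that accuracy with ScaLA, which perturbs the input embeddings inside an $\ell_\infty$ ball and penalizes the change in the model's own prediction. Their ablations show that one step of projected gradient ascent (PGA-1) suffices and that Gaussian noise does much less. Their theory concerns convergence of the training objective, given an approximate inner maximizer. It leaves open why such a weak adversary should help generalization.

We study this question without restricting the architecture or appealing to mini-batch noise. We assume only that the model is smooth in its input and that the inputs satisfy a log-Sobolev inequality. This covers strongly log-concave distributions and all Lipschitz images of Gaussians.

Our contributions are as follows. (1) We prove that one-step stability reduces the metric entropy of all smooth models to $O(\log d)$, and we give a full-batch learner that uses $O(\log d)$ labels. (2) We locate, up to an absolute constant, the accuracy at which the label complexity jumps from $\Theta(\log d)$ to $\Omega(d)$. It is the same for one ascent step as for infinitely many. (3) We prove that random noise cannot replace the adversary and that unlabeled data cannot be dispensed with. (4) For exact inner maximization, we remove the smoothness assumption and determine the coefficient of $\log d$ up to logarithmic factors in its exponent.

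## 2. Background and Related Work

Self-labeled adversarial noise goes back to Miyato et al. (2018), who also observed its advantage over random noise. Jiang et al. (2020) adapted it to fine-tuning. For linear models, random noise acts as a ridge penalty (Bishop, 1995) and coordinatewise adversarial noise acts as a lasso penalty (Xu et al., 2010). Unlabeled data is known to help robust learning in Gaussian models (Carmon et al., 2019) and for classes of bounded combinatorial dimension (Attias et al., 2022). Wei et al. (2021) analyze consistency regularization when the classes form separated, expanding clusters. Our classes are nonparametric and need not be robust or clustered.

The closest mathematical work concerns *juntas*, or functions of few coordinates (Kahn et al., 1988; Friedgut, 1998). Austin (2016) showed that, on tori and in Gaussian space, bounded functions with bounded $\mathbb E\|\nabla f\|_1$ are close to juntas. His method would give our logarithmic bound for those product measures, and he asked what happens for non-product measures. Existing extensions of influence inequalities use commutation with a semigroup (Cordero-Erausquin and Ledoux, 2012), bounded-degree interactions (Koehler et al., 2024), or weak dependence (Chen et al., 2026). We use none of these. Under our assumption the junta conclusion is false, but the entropy bound survives.

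Another line of work studies smoothness in high dimension. Bubeck and Sellke (2021) use isoperimetry to relate robustness to model size. Bizeul and Klartag (2025) show that Euclidean Lipschitz functions have Gaussian entropy $d^{\Theta(1/\epsilon^2)}$. On the uniform cube, Eskenazis et al. (2022) obtain logarithmic entropy for bounded low-degree polynomials.

## 3. Challenges and Motivation

Three examples show what a proof has to overcome.

**Robustness analysis.** A one-step stable model can be far from every robust model. Let $(W,t)$ be standard Gaussian in $\mathbb R^p\times\mathbb R$, let $v=\mathbf 1/\sqrt p$, and take the input
$$\xi=\tfrac12\big(W,\ |t|,\ t+\langle v,W\rangle\big).$$
Let $\chi$ be a smooth sign function, exact outside $[-1,1]$. Let $\beta$ increase smoothly from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Define
$$\Phi(\xi)=\tfrac12+\tfrac12\,\chi\big(2\xi_{p+2}-2\langle v,\xi_{1:p}\rangle\big)\,\beta(2\xi_{p+1}).$$
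On the data, $\nabla\Phi$ has at most one nonzero coordinate, so an ascent step of radius $\omega$ changes $\Phi$ by $O(\omega)$.

Now apply $(W,t)\mapsto(W+2tv,-t)$ on the event $\{2\le t\le3,\ |\langle v,W\rangle|\le1\}$. This moves $\xi$ by at most $3/\sqrt p$ in $\ell_\infty$, changes the latent density by a bounded factor, and flips $\Phi$ from $1$ to $0$. Hence $\Phi$ is at constant $L^2$ distance from every function with $\ell_\infty$-Lipschitz constant $o(\sqrt p)$.

**Distribution analysis.** Concentration of measure is not enough. The uniform distribution on the union of the segments $[0,e_i]$ has bounded diameter and satisfies a Poincaré inequality. Yet the functions $\max_{i\in A}\xi_i$, for $A\subseteq[d]$, have entropy $\Omega(d)$, as do their smoothed versions.

**Generalizability analysis.** Minimizing the penalized loss is not enough either. On Gaussian inputs, a constant plus smooth unit-radius bumps at the training points fits any labels with negligible one-step penalty. We therefore use unlabeled data to thin out the stable models before looking at labels, following Benedek and Itai (1991) and Balcan and Blum (2010).

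## 4. The Proposed Method

### 4.1. A Formulation via One-Step Stability

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_Q$ for the $L^2(Q)$ norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. The input distribution $Q$ on $\mathbb R^d$, $d\ge2$, satisfies
$$\operatorname{Ent}_Q(u^2):=\mathbb E_Q\Big[u^2\log\frac{u^2}{\mathbb E_Qu^2}\Big]\le2\,\mathbb E_Q|\nabla u|^2\tag{LSI}$$
for all bounded Lipschitz $u$. Other log-Sobolev constants reduce to this one by rescaling.

A model $\Phi:\mathbb R^d\to[0,1]$ is *$\alpha$-smooth* if $\nabla\Phi$ is $\alpha$-Lipschitz in the Euclidean norm. The adversary plays
$$y_0=\xi,\qquad y_{\tau+1}=\Pi_\omega\big(y_\tau+\alpha^{-1}\nabla\Phi(y_\tau)\big),$$
where $\Pi_\omega$ projects onto the $\ell_\infty$ ball of radius $\omega$ around $\xi$. Its gain after $\mathcal T$ steps is
$$r_{\mathcal T}(\Phi)=\mathbb E_{\xi\sim Q}\big[\Phi(y_{\mathcal T})-\Phi(\xi)\big].$$
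The gain is nondecreasing in $\mathcal T$, and $r_\infty$ denotes its limit. For $\alpha,L\ge1$, define
$$\mathcal F_{\mathcal T}=\{\Phi\ \alpha\text{-smooth}:\ r_{\mathcal T}(\Phi)\le L\omega\},\qquad\epsilon_0=\sqrt{\alpha L\omega}.$$
Thus $\mathcal F_\infty\subseteq\mathcal F_{\mathcal T}\subseteq\mathcal F_1$. Every $\alpha$-smooth model that is $L$-Lipschitz in $\ell_\infty$ lies in $\mathcal F_\infty$.

Labels $z$ lie in $[0,1]$, and $\Phi^*(\xi)=\mathbb E[z\mid\xi]$. To *learn a class to accuracy $\epsilon$* means to guarantee $\mathbb E\|\widehat\Phi-\Phi^*\|_Q^2\le\epsilon^2$ whenever $\Phi^*$ is in the class. Let $N_Q(\mathcal F,\epsilon)$ be the largest size of a subset of $\mathcal F$ whose pairwise $L^2(Q)$ distances exceed $\epsilon$.

**Practical considerations.** ScaLA ascends the squared deviation or the symmetric KL divergence. For a scalar output, both gradients are multiples of $\nabla\Phi$. We normalize the multiplier to get the usual inverse-smoothness step size. Either penalty, evaluated at $y_1$, has expectation at least $r_1^2$. The direction of the step is immaterial, and a random start is allowed (Remark A.5).

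### 4.2. Reducing the Number of Labels

The argument has two stages. First, clipping and (LSI) together force the gradient of a stable model onto a set $S$ of boundedly many coordinates, the same set for all inputs. As Section 3 shows, the model need not be a function of those coordinates.

Second, we construct a noisy summary of the input that determines all models with the same $S$. The summary consists of $\xi_S$ and the predictions of some greedily chosen models. Each new prediction adds more Shannon information than (LSI) permits for its Fisher information. The construction must therefore stop after a number of rounds independent of $d$.

**Putting it together.** Algorithm 1 turns the resulting entropy bound into a learner. The proofs are in Appendix A.

> **Algorithm 1**
>
> **Input:** a family $\mathcal H$ of $\alpha$-smooth models, $m$ unlabeled and $n$ labeled examples, and $L,\omega,\epsilon$.
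>
> 1. Run PGA-1 on the unlabeled batch. Keep the models with average gain at most $2L\omega$.
> 2. Choose a maximal subset $\mathcal N$ of them whose pairwise root-mean-square distances on that batch exceed $140\epsilon$.
> 3. Return the least-squares minimizer in $\mathcal N$ on the labeled batch, or $0$ if $\mathcal N$ is empty.

**Theorem 4.1 (Entropy after one step).** *If $Q$ satisfies (LSI) and $\epsilon\ge\epsilon_0$, then*
$$\log N_Q(\mathcal F_1,54\epsilon)\le\exp(C\alpha^3L^2/\epsilon^6)\,\log d.$$

**Theorem 4.2 (Complexity of Algorithm 1).** *Let $Q$ satisfy (LSI) and let $\epsilon_0\le\epsilon\le1/2$. Suppose that $|\mathcal H|\le2^P$ and $\mathcal H\cap\mathcal F_1\neq\emptyset$. If*
$$m\ge\frac{C(P+\log(1/\epsilon))}{L\omega},\qquad n\ge\exp(C\alpha^3L^2/\epsilon^6)\,\log d,$$
*then, for every distribution of the labels,*
$$\mathbb E\|\widehat\Phi-\Phi^*\|_Q^2\le C\Big(\min_{\Phi\in\mathcal H\cap\mathcal F_1}\|\Phi-\Phi^*\|_Q^2+\epsilon^2\Big).$$
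*If $Q$ is known, the same $n$ suffices to learn all of $\mathcal F_1$ to accuracy $C\epsilon$.*

The size $P$ of the network, in bits, affects only the unlabeled sample.

## 5. Evaluation

We evaluate each ingredient by a lower bound. The table shows the worst-case dependence on $d$, with the other parameters fixed. Proofs are in Appendices B and C.

| Perturbation | Unlabeled data | Accuracy | Labels |
|---|---|---|---|
| PGA, any $1\le\mathcal T\le\infty$ | unlimited | $C\epsilon_0\le\epsilon\le c$ | $\Theta(\log d)$ |
| PGA, any $1\le\mathcal T\le\infty$ | unlimited | $\epsilon\le c\epsilon_0$ | $\Omega(d)$ |
| Random noise | unlimited | $\epsilon\le c$ | $\Omega(d)$ |
| PGA or exact | none | $1/4$ | $>d^A$, for $\alpha,L$ large in terms of $A$ |

### 5.1. Main Results – Impact of the Number of Steps

**Theorem 5.1.** *Let $Q=N(0,I_d)$, with $d$ large, and let $\epsilon_0\le1$. For every $1\le\mathcal T\le\infty$, learning $\mathcal F_{\mathcal T}$ to accuracy $\epsilon$ requires $c\epsilon^{-2}\log d$ labels if $\epsilon\le1/400$, and $c\epsilon^{-2}d$ labels if $\epsilon\le\epsilon_0/400$.*

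So PGA run to convergence has the same dependence on $d$ above the threshold, and the same threshold, as PGA-1. The threshold is set by the ratio $\alpha\omega$ of clipping radius to step size.

### 5.2. Analysis Results

**Comparison with random noise.** Noise that does not depend on the model gives no such reduction, even if it depends on the input.

**Theorem 5.2.** *Let $\xi\sim N(0,I_d)$, with $d$ large, and let $\delta$ be jointly distributed with $\xi$, with $\mathbb E|\delta|^2\le\omega^2d$. Learning the $\alpha$-smooth models with $\mathbb E|\Phi(\xi+\delta)-\Phi(\xi)|\le L\omega$ to accuracy $\epsilon\le1/400$ requires $c\epsilon^{-2}d$ labels.*

**Comparison with supervised learning.** A self-labeled adversary can be run on unlabeled inputs. This turns out to be essential.

**Theorem 5.3.** *For every $A$ there are $\alpha,L$ such that the following holds for all large $d$. Every learner that sees at most $d^A$ examples has $\mathbb E\|\widehat\Phi-\Phi^*\|_Q^2\ge1/13$ for some $Q$ satisfying (LSI) and some $\alpha$-smooth $\Phi^*$ that is $L$-Lipschitz in $\ell_\infty$.*

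In particular, under (LSI) such functions cannot always be approximated by boundedly Lipschitz functions of boundedly many coordinates. Otherwise least squares over a net of those functions would learn these targets from $O(\log d)$ examples.

**Comparison with exact maximization.** Let $\mathrm{Lip}_L$ be the $[0,1]$-valued functions that are $L$-Lipschitz in $\ell_\infty$. The exact penalty is
$$R(\Phi)=\mathbb E\sup_{\|y-\xi\|_\infty\le\omega}(\Phi(y)-\Phi(\xi))^2.$$

**Theorem 5.4.** *Every Borel $\Phi:\mathbb R^d\to[0,1]$ is within $L^2(Q)$ distance $\sqrt{R(\Phi)}$ of $\mathrm{Lip}_{1/\omega}$. Let $L\ge1$, $\epsilon\le c$ and $\kappa=L^2/\epsilon^2$. Under (LSI),*
$$\log N_Q(\mathrm{Lip}_L,20\epsilon)\le e^{C\kappa\log^2\kappa}\log d+e^{C\kappa^2\log^2\kappa}.$$
*For $Q=N(0,I_d)$ and $d$ large in terms of $\kappa$, the left side is at least $e^{c\kappa}\log d$.*

Smoothing the functions in this lower bound by Lemma B.1 shows that the coefficient in Theorem 4.1 cannot be polynomial in $\alpha$, $L$ and $1/\epsilon$.

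## 6. Conclusions and Future Directions

One clipped gradient step reduces a nonparametric learning problem to logarithmic label complexity, although it need not make the model robust. The guarantees are information-theoretic: Algorithm 1 is an exhaustive search, its constants are large, and (LSI) idealizes real embeddings. We do not analyze the trajectory of ScaLA's optimizer. It remains open when gradient training performs the thinning step implicitly, and what the best exponent in Theorem 4.1 is.

## Appendix A. Entropy Analysis

**Assumptions:** Throughout, $Q$ satisfies (LSI). For nonsmooth $u$, we read $|\nabla u|(x)$ as the limit of its Lipschitz constants on balls shrinking to $x$. By mollification, this form of (LSI) is equivalent to the smooth one. The inequality is preserved by products and by 1-Lipschitz maps. We write $\nabla_{S^c}$ for the gradient in the coordinates outside $S$.

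We begin with two known supporting lemmas.

**Lemma A.1** (Gross, 1975; Bakry et al., 2014, Chapter 5). *If $Q$ has a smooth positive density, the Markov semigroup $T_t=e^{-t\mathcal L}$ of the Dirichlet form $\mathbb E_Q|\nabla u|^2$ satisfies $\|T_tu\|_{L^2(Q)}\le\|u\|_{L^{1+e^{-2t}}(Q)}$.*

**Lemma A.2** (for (a), see Aras et al., 2019).

*(a) Let $X\sim Q$, and let $Y$ have conditional density $p(y|x)>0$, with each $\sqrt{p(y|\cdot)}$ bounded, Lipschitz and $C^1$. Then $I(X;Y)\le\frac12\mathbb E|\nabla_x\log p(Y|X)|^2$.*

*(b) If $Z\in[0,1]$ and $G\sim N(0,1)$ are independent, then $I(Z;Z+G)\ge\frac25\operatorname{Var}Z$.*

*Proof.* For (a), apply (LSI) to $\sqrt{p(y|\cdot)}$ and integrate over $y$. For (b), Hoeffding's lemma shows that the law $\nu$ of $Z+G$ is sub-Gaussian with variance proxy $5/4$. The Donsker–Varadhan formula gives
$$\mathrm{KL}(N(a,1)\,\|\,\nu)\ge\sup_s\big[s(a-\mathbb EZ)-\tfrac58s^2\big]=\tfrac25(a-\mathbb EZ)^2.$$
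Average over $a\sim Z$. ∎

The next lemma is the first stage of the argument.

**Lemma A.3 (One step localizes the gradient).** *Let $\Phi\in\mathcal F_1$, $\epsilon\ge\epsilon_0$ and $\Lambda=6\alpha^2L^2/\epsilon^4$. Then $|\nabla\Phi|^2\le\alpha$ everywhere, and some $S\subseteq[d]$ with $|S|\le\alpha e^\Lambda$ satisfies $\|\nabla_{S^c}\Phi\|_Q<3\epsilon$.*

*Proof.* By smoothness, the values of $\Phi$ at $x\pm\nabla\Phi(x)/\alpha$ differ by at least $|\nabla\Phi(x)|^2/\alpha$. They lie in $[0,1]$, which gives the first claim.

Put $a_i=|\partial_i\Phi(\xi)|$. The step $\delta=y_1-\xi$ has the signs of $\nabla\Phi(\xi)$, and $|\delta_i|=\min(a_i/\alpha,\omega)$. Hence
$$\Phi(y_1)-\Phi(\xi)\ge\sum_i\Big(a_i|\delta_i|-\frac\alpha2\delta_i^2\Big)\ge\frac\omega2\sum_i\min\Big(\frac{a_i^2}{\alpha\omega},a_i\Big).\tag{1}$$
Let $\theta=\epsilon^2/L\ge\alpha\omega$. Taking expectations gives $\mathbb E\sum_i\min(a_i^2/\theta,a_i)\le2L$. Therefore
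$$\mathbb E\sum_i\min(a_i,\theta)^2\le2\epsilon^2,\qquad\sum_iQ(a_i\ge\theta)\le2L^2/\epsilon^2.\tag{2}$$

Let $u_i=(a_i-\theta)_+$ and $\mu_i=\mathbb Eu_i^2$. Then $\sum_i\mu_i\le\alpha$ and $|\nabla u_i|\le\alpha\mathbf 1\{a_i\ge\theta\}$. By (LSI) and $s\log(1/s)\le1$,
$$\mu_i\log(1/\mu_i)\le\mathbb E\big[u_i^2\log(1/u_i^2)\big]+2\alpha^2Q(a_i\ge\theta)\le3\alpha^2Q(a_i\ge\theta).$$
Take $S=\{i:\mu_i>e^{-\Lambda}\}$, so that $|S|\le\alpha e^\Lambda$. Summing over $i\notin S$ and using (2) gives
$$\sum_{i\notin S}\mu_i\le\frac{6\alpha^2L^2}{\Lambda\epsilon^2}=\epsilon^2.$$
Since $a_i=\min(a_i,\theta)+u_i$, we get $\|\nabla_{S^c}\Phi\|_Q\le(\sqrt2+1)\epsilon$. ∎

The second stage takes the place of a junta theorem. Its information increment is in the spirit of Raghavendra and Tan (2012). Its use of hypercontractivity follows the level inequalities of Kahn et al. (1988), and its eigenvalue count is related to that of Arora et al. (2010).

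**Lemma A.4 (Few models share a gradient support).** *Let $0<\epsilon\le1/2$, $B,K\ge1$ and $|S|\le K$. Let $\mathcal G$ be the class of $B$-smooth $g:\mathbb R^d\to[0,1]$ with $|\nabla g|\le1$ and $\|\nabla_{S^c}g\|_Q<\epsilon$. Then*
$$\log N_Q(\mathcal G,18\epsilon)\le(KB/\epsilon)^{C/\epsilon^2}.$$

*Proof.* Fix a finite $\mathcal G_0\subseteq\mathcal G$ with pairwise distances above $18\epsilon$, and let $X\sim Q$. For small $\eta$, replacing $X$ by $(X+\eta G)/\sqrt{1+\eta^2}$, with $G$ an independent standard Gaussian, preserves (LSI) and these finitely many strict inequalities. So we may assume that $Q$ has a smooth positive density.

*Step 1: reveal the coordinates in $S$.* Let $G_0\in\mathbb R^S$ and $G_1,G_2,\ldots\in\mathbb R$ be standard Gaussians, independent of each other and of $X$. Put
$$\sigma=\frac{\epsilon}{B\sqrt K},\qquad W=X_S+\sigma G_0,\qquad\tilde g=g(W,X_{S^c}).$$
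The Lipschitz bounds on $g$ and $\nabla g$ give
$$\mathbb E(\tilde g-g(X))^2\le\epsilon^2,\qquad\mathbb E|\nabla_{S^c}g(W,X_{S^c})|^2\le4\epsilon^2.\tag{3}$$

*Step 2: reveal predictions greedily.* Let $Y^{(0)}=W$. Suppose that some $g_t\in\mathcal G_0$ has $\mathbb E\operatorname{Var}(\tilde g_t\mid Y^{(t-1)})>10\epsilon^2$. Then set
$$Y^{(t)}=(Y^{(t-1)},\ \tilde g_t+G_t).$$
The choice of $g_t$ depends on distributions only, not on realized values. Given $Y^{(t-1)}$, the variable $\tilde g_t$ is a function of $X$. Lemma A.2(b) and the chain rule therefore give $I(X;Y^{(T)})\ge4\epsilon^2T$ after $T$ rounds.

The conditional density of $Y^{(T)}=(w,y_1,\dots,y_T)$ given $X=x$ is a constant times
$$\exp\Big(-\frac{|w-x_S|^2}{2\sigma^2}-\frac12\sum_{t\le T}\big(y_t-g_t(w,x_{S^c})\big)^2\Big).$$
Its score in $x$ is $G_0/\sigma$ on $S$ and $\sum_tG_t\nabla_{S^c}g_t(W,X_{S^c})$ on $S^c$. The predictions contribute nothing on $S$, because they are evaluated at $W$. The terms of the sum are orthogonal in $L^2$, so Lemma A.2(a) and (3) give
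$$4\epsilon^2T\le I(X;Y^{(T)})\le\frac K{2\sigma^2}+2\epsilon^2T.$$
The process must stop. Its final output $Y$ satisfies
$$I(X;Y)\le H:=K/\sigma^2=K^2B^2/\epsilon^2.$$
By the stopping rule and (3), the functions $\psi_g(Y)=\mathbb E[\tilde g\mid Y]\in[0,1]$ satisfy
$$\mathbb E\big(g(X)-\psi_g(Y)\big)^2\le(5\epsilon)^2\qquad\text{for all }g\in\mathcal G_0.\tag{4}$$

*Step 3: convert information into dimension.* Let $p(y)$ be the density of $Y$, and put $k(x,y)=p(y|x)/p(y)$ and $M=(H+1)/\epsilon^2$. Since $s\log(1/s)\le1$, the negative part of $\log k(X,Y)$ has mean at most $1$. Markov's inequality then gives $\Pr(k(X,Y)>e^M)\le\epsilon^2$.

Let $\bar k=k\,\mathbf 1\{k\le e^M\}$, and define $A:L^2(p)\to L^2(Q)$ by
$$A\psi(x)=\int\bar k(x,y)\psi(y)p(y)\,dy=\mathbb E\big[\psi(Y)\mathbf 1\{k\le e^M\}\mid X=x\big].$$
By (4) and Jensen's inequality, $\|g-A\psi_g\|_Q\le6\epsilon$.

Let $\Pi$ be the spectral projection of $\mathcal L$ onto $[0,\lambda]$, where $\lambda=\epsilon^{-2}$. Then $\|g-\Pi g\|_Q^2\le\lambda^{-1}\mathbb E|\nabla g|^2\le\epsilon^2$. Hence
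$$\|g-\Pi A\psi_g\|_Q\le7\epsilon.\tag{5}$$

Each $u=\bar k(\cdot,y)$ satisfies $0\le u\le e^M$ and $\mathbb E_Qu\le1$. So $\mathbb E_Qu^{1+1/M}\le e$. Lemma A.1 with $e^{-2t}=1/M$ gives
$$\|\Pi u\|_Q\le e^{\lambda t}\|T_tu\|_Q\le eM^{\lambda/2}.$$
Thus $\Pi A$ is Hilbert–Schmidt, with
$$\|\Pi A\|_{\mathrm{HS}}^2=\int\|\Pi\bar k(\cdot,y)\|_Q^2\,p(y)\,dy\le e^2M^\lambda.$$
At most $D=e^2M^\lambda/\epsilon^2$ of its singular values exceed $\epsilon$. Let $V$ be the span of their left singular vectors. By (5) and $\|\psi_g\|_{L^2(p)}\le1$, every $g\in\mathcal G_0$ is within $8\epsilon$ of $V$.

The projections of $\mathcal G_0$ onto $V$ are therefore $2\epsilon$-separated points of its unit ball. Comparing volumes gives $\log|\mathcal G_0|\le D\log(1+1/\epsilon)$. Since $M\le2K^2B^2/\epsilon^4$, the lemma follows. ∎

**Proof of Theorem 4.1.** We may assume $\epsilon\le1/54$, since otherwise $N_Q\le1$. Group the models in $\mathcal F_1$ by the set $S$ from Lemma A.3. With $K=\alpha e^\Lambda$, there are at most $(d+1)^K$ groups. In each group, apply Lemma A.4 to $\Phi/\sqrt\alpha$, with $B=\sqrt\alpha$ and accuracy $3\epsilon/\sqrt\alpha$. This gives
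$$\log N_Q(\mathcal F_1,54\epsilon)\le K\log(d+1)+\exp(C\alpha\Lambda/\epsilon^2),$$
which implies the claim. ∎

**Remark A.5 (Random start).** Let $y_0-\xi$ be uniform on $[-\omega/2,\omega/2]^d$, and step along $\pm\nabla\Phi(y_0)$ according to the sign of $\Phi(y_0)-\Phi(\xi)$. Then $|\Phi(y_1)-\Phi(\xi)|$ is at least $|\Phi(y_0)-\Phi(\xi)|$ plus the right side of (1), evaluated at $y_0$ with radius $\omega/2$. The law of $y_0/\sqrt2$ satisfies (LSI) when $\omega\le1$, so the proof bounds the entropy under the law of $y_0$. Since $\mathbb E(\Phi(y_0)-\Phi(\xi))^2\le L\omega\le\epsilon^2$, the bound transfers to $Q$ with different absolute constants.

**Proof of Theorem 4.2.** Consider the at most $2^P+4^P$ variables $Z\in[0,1]$ of the form $\Phi(y_1)-\Phi(\xi)$ or $(\Phi-\Phi')^2(\xi)$, with $\Phi,\Phi'\in\mathcal H$. By Chernoff's bound, with probability at least $1-\epsilon^2$, all their unlabeled averages $\widehat Z$ satisfy
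$$|\widehat Z-\mathbb EZ|\le\tfrac12\max(\mathbb EZ,L\omega).$$
On this event, since $L\omega\le\epsilon^2$, the following hold:

- Every model in $\mathcal H\cap\mathcal F_1$ is kept, and every kept model has $r_1\le4L\omega$.
- The pairwise $L^2(Q)$ distances in $\mathcal N$ exceed $108\epsilon$.
- Every kept model is within $200\epsilon$ of $\mathcal N$.

Theorem 4.1 with parameters $(4L,2\epsilon)$ bounds $\log|\mathcal N|$. Least squares over a finite class satisfies (Györfi et al., 2002, Theorem 7.1)
$$\mathbb E\|\widehat\Phi-\Phi^*\|_Q^2\le C\Big(\min_{\Phi\in\mathcal N}\|\Phi-\Phi^*\|_Q^2+\frac{1+\log|\mathcal N|}n\Big).$$
This proves the claim, as the exceptional event contributes at most $\epsilon^2$. If $Q$ is known, take for $\mathcal N$ a maximal $54\epsilon$-separated subset of $\mathcal F_1$. ∎

## Appendix B. Exact Inner Maximization

**Lemma B.1 (Smoothing inside a box).** *Let $f$ be bounded and 1-Lipschitz in $\ell_\infty$. Let $\sigma>0$, let $q\ge4$ be even, and put $B=4q/\sigma$. There is a random vector $U$ with $\|U\|_\infty\le\sigma$ such that $g=\mathbb Ef(\cdot+U)$ is $B$-smooth. Moreover, the functions $b_i=\mathbb E|\partial_if(\cdot+U)|$ satisfy*
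$$|\partial_ig|\le b_i,\qquad\sum_ib_i\le1,\qquad|\nabla b_i|\le B\,b_i^{1-1/q}.$$

*Proof.* The first two inequalities hold because $\|\nabla f\|_1\le1$ almost everywhere. Take independent $U_i$ with density proportional to $\cos^{2q}(2u/\sigma)$ on $|u|\le\pi\sigma/4$. For bounded measurable $h$,
$$\nabla\,\mathbb Eh(x+U)=\mathbb E[h(x+U)Z],\qquad Z_i=B\tan(2U_i/\sigma).$$
The $Z_i$ are symmetric. For $2j\le q$, a beta integral gives
$$\mathbb EZ_i^{2j}=B^{2j}\prod_{l=1}^j\frac{2l-1}{2q+1-2l}\le(2j-1)!!\,(B^2/q)^j.$$
These bounds are the moments of $N(0,B^2/q)$. Expanding the $q$-th power therefore gives $\|\langle v,Z\rangle\|_{L^q}\le B$ for every unit vector $v$. Now apply Hölder's inequality, first to $h=\langle v',\nabla f\rangle\in[-1,1]$ for unit $v'$, and then to $h=|\partial_if|\in[0,1]$. ∎

**Proof of Theorem 5.4.** The function $f(x)=\inf_y[\Phi(y)+\|x-y\|_\infty/\omega]$ lies in $\mathrm{Lip}_{1/\omega}$. Points farther than $\omega$ from $x$ do not affect the infimum. Hence
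$$0\le\Phi(x)-f(x)\le\sup_{\|y-x\|_\infty\le\omega}|\Phi(y)-\Phi(x)|,$$
which gives the first claim.

*Upper bound.* Dividing by $L$, we may assume $L=1$. Given $f\in\mathrm{Lip}_1$, apply Lemma B.1 with $\sigma=\epsilon$ and the least even $q\ge4$ such that $e^{-q}<\epsilon^2$. Put
$$\log K=e^2(q+2B^2),\qquad S=\{i:\mathbb Eb_i^2>1/K\},\qquad\mu=\sum_{i\notin S}\mathbb Eb_i^2.$$
Then $|S|\le K$. Apply (LSI) to each $b_i$ with $i\notin S$, and use $\log(1/b^2)\le qb^{-2/q}$. This gives
$$\mu\log K\le(q+2B^2)\sum_{i\notin S}\mathbb E\big[b_i^{2/q}(b_i^2)^{1-2/q}\big]\le(q+2B^2)\,\mu^{1-2/q},$$
where the last step is Hölder's inequality with $\sum_ib_i\le1$. So $\mu\le e^{-q}<\epsilon^2$, and $g$ meets the hypotheses of Lemma A.4. Also $|g-f|\le\epsilon$. Grouping by $S$ gives
$$\log N_Q(\mathrm{Lip}_1,20\epsilon)\le K\log(d+1)+(KB/\epsilon)^{C/\epsilon^2}.$$
Finally, $\log K\le C\kappa\log^2\kappa$.

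*Lower bound.* Form $J=\lceil e^{c\kappa}\rceil$ disjoint blocks of $\lfloor d/J\rfloor$ coordinates. Let $\theta\asymp\sqrt{\log J}$ be the median of the maximum of $J$ standard Gaussians. For a set $I$ with one coordinate from each block, let $M_I=\max_{i\in I}\xi_i$. If $I$ and $I'$ differ in at least half the blocks, then $\mathbf 1\{M_I>\theta\}$ and $\mathbf 1\{M_{I'}>\theta\}$ disagree with probability at least $1-2^{-1/2}$.

Above $\theta$, the density of $M_I$ is at most $C\theta$. For a large constant $C_1$, the ramp $h_I=\min\{1,C_1\theta(M_I-\theta)_+\}$ is therefore within $0.1$ of the indicator in $L^2$. So $\|h_I-h_{I'}\|_Q>1/3$. The functions $60\epsilon h_I$ are then more than $20\epsilon$ apart, and they lie in $\mathrm{Lip}_L$ if the constant in $J$ is small. The Gilbert–Varshamov bound supplies $(\lfloor d/J\rfloor/4)^{J/2}$ such sets $I$. ∎

## Appendix C. Lower Bounds on the Number of Labels

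**Proof of Theorems 5.1 and 5.2.** Let $\eta=10\epsilon\le1/40$ and $\ell=2\eta/\alpha$. For a unit vector $v$, define
$$h(s)=s-\ell\sin(s/\ell),\qquad\psi(s)=\eta\sin h(s),\qquad\Phi_v(\xi)=\tfrac12+\psi(\langle v,\xi\rangle).$$
Then $|\psi'|\le2\eta$ and $|\psi''|\le\eta(4+1/\ell)\le\alpha$. The derivative $\psi'$ vanishes on $2\pi\ell\mathbb Z$.

We have $|\psi(s)-\eta\sin s|\le\eta/20$ and $\mathbb E[\sin\langle v,\xi\rangle\sin\langle v',\xi\rangle]=e^{-1}\sinh\langle v,v'\rangle$. It follows that $\|\Phi_v-\Phi_{v'}\|_Q>\eta/2$ whenever $\langle v,v'\rangle\le1/2$.

With Bernoulli labels, the KL divergence between two such models is at most $C\eta^2$ per example. A learner with accuracy $\eta/10$ identifies the model with probability at least $0.84$. By Fano's inequality, a family of $N$ such vectors, with $N$ large, forces $n\ge c\epsilon^{-2}\log N$. It remains to find families inside the relevant classes.

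*The logarithmic bound.* The models $\Phi_{e_1},\dots,\Phi_{e_d}$ are 1-Lipschitz in $\ell_\infty$, so they lie in $\mathcal F_\infty$.

*The threshold.* A projected step changes $s=\langle v,y\rangle$ by at most $|\psi'(s)|/\alpha$. Since $|\psi''|\le\alpha$, this is at most the distance from $s$ to $2\pi\ell\mathbb Z$. The iterates therefore never leave their initial interval between consecutive points of that lattice. On that interval $h$ increases by $2\pi\ell$, so
$$r_\infty(\Phi_v)\le2\pi\ell\eta=4\pi\eta^2/\alpha.$$
This is at most $L\omega$ when $\eta\le\epsilon_0/40$. Now use a set of $e^{cd}$ unit vectors with pairwise inner products at most $1/2$.

*Random noise.* Rotate that set uniformly at random. Averaged over the rotation, each of its vectors has $\mathbb E|\langle v,\delta\rangle|\le\omega$. For some rotation, at least half the vectors therefore have $\mathbb E|\langle v,\delta\rangle|\le2\omega$. Their models satisfy $\mathbb E|\Phi_v(\xi+\delta)-\Phi_v(\xi)|\le4\eta\omega\le L\omega$. ∎

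**Proof of Theorem 5.3.** Fix an odd $k>A+2$. Constants with subscript $k$ depend only on $k$. We build inputs that openly reveal a latent vector up to a global sign, and that encode the sign by a secret map.

*The distribution.* Let $\zeta$ be uniform on $\{\zeta\in\mathbb C^p:|\zeta_i|=1\}$, and regard $u=\zeta/\sqrt p$ as a unit vector in $\mathbb R^{2p}$. Let $\mathbf G$ be an $M\times(2p)^k$ standard Gaussian matrix, with $M\ge p$, and set $F(\zeta)=\mathbf Gu^{\otimes k}$. The map $F$ is odd.

With probability $1-o(1)$, the spectral norm of $\mathbf G$ as a $(k+1)$-linear form is at most $C_k\sqrt M$ (Tomioka and Suzuki, 2014). Then $F$ is $kC_k\sqrt M$-Lipschitz in $u$. For each fixed $u$, we also have $\Pr(|F|\le\frac34\sqrt M)\le e^{-cM}$. A net of mesh $1/(4kC_k)$ has $e^{O_k(p)}$ points. Taking $M/p$ to be a large constant depending on $k$, we obtain with probability $1-o(1)$
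$$|F(\zeta)|\ge\sqrt M/2,\qquad|F(\zeta)-F(\zeta')|\le C_k'|\zeta-\zeta'|\qquad\text{for all }\zeta,\zeta'.\tag{6}$$

Let $Q$ be the law of
$$\Xi(\zeta)=c_k\big((\zeta_i^2)_{i\le p},\ (\zeta_i\bar\zeta_{i+1})_{i<p},\ F(\zeta)\big),$$
written in real coordinates and padded with zeros to dimension $d=\Theta_k(p)$. Under (6), $\Xi$ is 1-Lipschitz for small $c_k$. The uniform measure on a product of unit circles satisfies (LSI) (Bakry et al., 2014, Section 5.7), so $Q$ does too.

*The target.* Assume (6), and suppose that $\|\Xi(\zeta)-\Xi(\zeta')\|_\infty\le c_k\gamma$, where $\gamma=1/(4+4C_k')$. The numbers $w_i=\zeta_i'\bar\zeta_i$ satisfy
$$|w_i^2-1|\le\sqrt2\gamma,\qquad|w_i-w_{i+1}|\le\sqrt2\gamma.$$
So they all lie within $\gamma$ of one common sign. If that sign were $-1$, oddness and (6) would give
$$|F(\zeta')-F(\zeta)|\ge\sqrt M-C_k'\gamma\sqrt p>\gamma\sqrt M,$$
contradicting the $\ell_\infty$ bound. Hence $|\zeta_1-\zeta_1'|\le\gamma$.

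It follows that the sets $A_\pm=\Xi(\{\pm\operatorname{Re}\zeta_1\ge1/\sqrt2\})$ are at $\ell_\infty$ distance at least $\Delta=c_k\gamma$. Take a $[-1,1]$-valued function that is $(4/\Delta)$-Lipschitz in $\ell_\infty$ and equals $\pm1$ on the $\Delta/4$-neighborhood of $A_\pm$. Smooth it by Lemma B.1, with $q=4$ and $\sigma=\Delta/4$. The result $\chi$ still equals $\pm1$ on $A_\pm$.

Let $\beta$ increase smoothly from $0$ on $(-\infty,0]$ to $1$ on $[1/2,\infty)$. The first input coordinate is $\xi_1=c_k\operatorname{Re}(\zeta_1^2)$. Set
$$\Phi^*(\xi)=\tfrac12+\tfrac12\chi(\xi)\beta(\xi_1/c_k).$$
Its smoothness and $\ell_\infty$-Lipschitz constants depend only on $k$. On the data it equals
$$\phi(\zeta)=\tfrac12+\tfrac12\operatorname{sign}(\operatorname{Re}\zeta_1)\,\beta\big(\operatorname{Re}(\zeta_1^2)\big),$$
which does not involve $\mathbf G$. We use $\phi(\zeta)$ as the label. With probability at least $1/3$, we have $\{\phi(\zeta),\phi(-\zeta)\}=\{0,1\}$.

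*The lower bound.* Draw $\mathbf G$ without conditioning on (6). Give the learner the latent vectors of its $n\le d^A$ examples, together with their values of $F$. For the test point, give it the unordered pair $\{\pm\zeta\}$ and the value $F(\zeta)$. This determines everything the learner would otherwise see.

Let $\mathsf P$ project onto the span of the $n$ training tensors $u^{\otimes k}$. For the test point, put $t=|\mathsf Pu^{\otimes k}|^2$ and $\mu=\mathbf G\mathsf Pu^{\otimes k}$. Given the training data and the pair, the two signs are equally likely. Under them, the observed value of $F$ has law $N(\pm\mu,(1-t)I_M)$.

Let $\Sigma$ be the second-moment matrix of $u^{\otimes k}$. For an independent copy $u'$, Hoeffding's inequality gives
$$\|\Sigma\|_{\mathrm{HS}}^2=\mathbb E\langle u,u'\rangle^{2k}\le(Ck/p)^k.$$
Hence
$$\mathbb E|\mu|^2=M\,\mathbb Et=M\,\mathbb E\operatorname{tr}(\mathsf P\Sigma)\le M\sqrt n\,(Ck/p)^{k/2}=o(1),$$
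because $k>A+2$. The two Gaussian laws are at total variation distance at most $|\mu|/\sqrt{1-t}$, which tends to zero in probability.

The learner's expected squared error is therefore at least $\frac13\cdot\frac14-o(1)$. We may assume that its predictions lie in $[0,1]$, so the failure of (6) contributes $o(1)$. Some $\mathbf G$ satisfying (6) then gives error at least $1/13$. ∎
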